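\documentclass[letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\conv}{\texttt{guess-and-pad}}
\newcommand{\alg}{\texttt{swap-fair-bi}}

\title{A Short Proof for Fair Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many selection tasks in machine learning call for a small set that is useful enough and that represents every group in proportion. Chen, Xing, Zhou and Crawford formalized this as Fair Submodular Cover (FSC). Their main theorem is a $((1+\alpha)(\ln\frac1\varepsilon+1),1-O(\varepsilon))$-bicriteria approximation, obtained by continuous greedy, sampling and pipage rounding. We give a short, self-contained proof that uses none of these. We first reduce cover to maximization by guessing and padding. We then build the solution in about $\ln\frac1\varepsilon$ rounds of swaps, guided by a potential of Buchbinder and Feldman and analyzed by one telescoping sum. The algorithm keeps the leading constant $1$ on $\ln\frac1\varepsilon$, is deterministic, and needs only $O(n|OPT|/(\alpha\varepsilon^{3/2}))$ queries.
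\end{abstract}

\section{Introduction}
An algorithm that picks a summary of a dataset, or a set of users in a network, can score well while leaving out an entire group. A common remedy is to prescribe the share of the solution that each group receives. The score in such tasks is often a function $f:2^U\to\mathbb{R}_{\ge0}$ that is \emph{monotone}, meaning that adding an element never lowers it, and \emph{submodular}, meaning that the gain from adding an element can only shrink as the set grows. We access $f$ through value queries and write $n=|U|$.

\textbf{Fair submodular cover problem (FSC).}
Let $U$ be partitioned into nonempty groups $U_1,\dots,U_N$, also called colors, with prescribed proportions $p_c,q_c\ge0$. A set $X$ is \emph{fair} if $p_c|X|\le|X\cap U_c|\le q_c|X|$ for every $c$. Given a threshold $\tau$, FSC asks for a smallest fair set $OPT$ with $f(OPT)\ge\tau$. We assume that $OPT$ exists and is nonempty. An output $X$ has bicriteria ratio $(\rho,\gamma)$ if $|X|\le\rho|OPT|$ and $f(X)\ge\gamma\tau$. Its fairness guarantee is specified in Section~\ref{sec:conv}.

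FSC was introduced by \citet{CXZC}, whose results we cite by their arXiv numbering. Their main result, Theorem~5 with its corollary, has two parts. For fair submodular maximization (FSM) with budget $\kappa$, it finds a fractional solution of value at least $1-7\varepsilon$ times the optimum, with the constraints scaled by $\ln\frac1\varepsilon+1$, in $O(n\kappa\varepsilon^{-4}\ln^2\frac n\varepsilon)$ queries. For FSC, it gives the ratio $((1+\alpha)(\ln\frac1\varepsilon+1),1-10\varepsilon)$ in $O(n|OPT|\alpha^{-1}\varepsilon^{-4}\ln^2\frac n\varepsilon)$ queries. Both parts hold with high probability, and the value for FSC is guaranteed in expectation.

\textbf{Our contributions.}
We reprove both parts, deterministically and with fewer queries.
\begin{itemize}
\item[(i)] For every integer $\beta\ge1$, we give a $(1-e^{1-\beta},\beta)$-bicriteria algorithm for FSM, called \alg. Its analysis consists of two short lemmas. It uses no multilinear extension, concentration bound, rounding scheme or matroid theorem, and it avoids the inductive exchange lemma (Lemma~2) of \citet{CXZC}.
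\item[(ii)] Since \alg{} outputs a set, the passage to FSC needs only a direct test of its value and one padding step. We obtain the fairness guarantee proved by \citet{CXZC} under their hypothesis. We also obtain exact fairness whenever a fair set of size $\beta|OPT|$ exists.
\end{itemize}

The observation behind the proof is that low accuracy suffices. Suppose that each of $\beta$ rounds shrinks the gap to the optimum by a factor $e^{-1+1/\beta}$ instead of $e^{-1}$. All these errors together cost one round. A round may therefore take time exponential in its inverse accuracy $\beta$, because $2^{O(\beta)}$ is polynomial in $1/\varepsilon$ when $\beta\approx\ln\frac1\varepsilon$. This is enough time to replace sampling by exact averaging.

\subsection{Related Work}
For submodular cover without fairness, the analysis of the greedy algorithm goes back to \citet{Wolsey}. The reduction from cover to maximization by guessing $|OPT|$ is due to \citet{IB}, and \citet{CXZC} added the padding that fairness requires. Section~\ref{sec:conv} follows their reduction. FSM was studied by \citet{CHV} and by \citet{EH}, who expressed its constraints as a matroid.

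Two later papers are close to ours. \citet{FK} obtain the ratio $(1-\varepsilon-o(1),\lceil\ln\frac1\varepsilon\rceil)$ for every matroid, again by continuous greedy and pipage rounding. They, and \citet{CCC} for FSM, also analyze the simple algorithm that adds one greedy feasible set per round. We use the same outer loop. A greedy round is only guaranteed to halve the gap, so that argument needs $\log_2\frac1\varepsilon\approx1.44\ln\frac1\varepsilon$ rounds. After $\ln\frac1\varepsilon+1$ rounds it leaves an error of order $\varepsilon^{\ln2}$, and so it does not yield the theorem considered here.

A round that shrinks the gap by nearly $e^{-1}$ can be carried out by continuous greedy \citep{CCPV}, by non-oblivious local search \citep{FW}, or by the Poisson process of \citet{GKSS}. With value queries to $f$, all three rely on sampling. \citet{BF} made the local search deterministic, at a cost exponential in the inverse accuracy. Our potential is theirs up to scaling, as is the use of gain minus loss to score a swap. Lemma~\ref{lem:move} is a version of their Lemmas~3.2 and~3.5, written in terms of the gap so that it telescopes. Their polynomial-time algorithm goes through a lifted matroid, a warm start and a procedure for finding approximate local optima. We instead make a fixed number of swaps from an arbitrary start and keep the best iterate, a device familiar from Frank--Wolfe methods. What we add is this shorter analysis and the observation that the exponential cost is harmless for FSC.

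\subsection{Preliminaries}
Write $[m]=\{1,\dots,m\}$ and $\Delta f(A,x)=f(A\cup\{x\})-f(A)$. For all $A\subseteq A'$ and all elements $x,x_1,\dots,x_m$, not necessarily distinct,
\begin{equation}\label{eq:sub}
\Delta f(A,x)\ge\Delta f(A',x),\qquad
\sum_{t=1}^m\Delta f(A,x_t)\ge f(\{x_1,\dots,x_m\})-f(A).
\end{equation}
The first inequality is submodularity, or monotonicity if $x\in A'$. The second follows by adding the $x_t$ to $A$ one at a time and using monotonicity.

An instance of FSM has an integer budget $\kappa\ge1$ and integers $0\le l_c\le u_c$ with $\sum_cl_c\le\kappa\le\sum_cu_c$. The next definition is that of \citet{CXZC}.

\begin{definition}
Let $\M_\beta$ be the family of sets $S\subseteq U$ such that
\[
|S\cap U_c|\le\beta u_c\ \text{ for all }c,\qquad
\sum_{c}\max\{|S\cap U_c|,\beta l_c\}\le\beta\kappa,
\]
and let $f^*=\max_{S\in\M_1}f(S)$. A \emph{$(\gamma,\beta)$-bicriteria algorithm for FSM} returns a set $S\in\M_\beta$ with $f(S)\ge\gamma f^*$.
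\end{definition}

We will use the following \emph{padding rule}. If integer vectors $y\le z$ satisfy $\sum_cy_c\le m\le\sum_cz_c$ for an integer $m$, then some integer vector between $y$ and $z$ has sum $m$. It is found by raising the coordinates of $y$ one unit at a time.

\section{Conversion Algorithm for FSC}\label{sec:conv}
This section turns an algorithm for FSM into one for FSC. \citet{CXZC} work under the hypothesis
\begin{equation}\label{eq:supply}
\sum_{c}\min\Big\{q_c,\frac{|U_c|}{\beta(1+\alpha)|OPT|}\Big\}\ge1.
\end{equation}
Their definition asks for a fair output, while their analysis (Lemma~4 there) establishes fairness up to rounding to multiples of $\beta$:
\begin{equation}\label{eq:fair}
\min\Big\{|U_c|,\ \beta\Big\lfloor\frac{p_c|X|}{\beta}\Big\rfloor\Big\}
\le|X\cap U_c|\le\beta\Big\lceil\frac{q_c|X|}{\beta}\Big\rceil
\qquad\text{for all }c.
\end{equation}
The minimum with $|U_c|$ is not written there, because their padding step presumes that no group runs out of elements. Under that presumption the two statements coincide. Appendix~\ref{app:lim} shows that under \eqref{eq:supply} alone the minimum is necessary.

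Pseudocode for \conv{} is given in Algorithm~\ref{alg:conv}. Theorem~\ref{thm:conv} covers both rounded and exact fairness, and is proved in Appendix~\ref{app:conv}.

\begin{algorithm}[t]
\caption{\conv}\label{alg:conv}
\textbf{Input}: an FSC instance, a $(\gamma,\beta)$-bicriteria algorithm $\mathcal A$ for FSM, $\alpha\in(0,1]$
\begin{algorithmic}[1]
\State $\kappa\gets1$
\Loop
\State $S\gets$ output of $\mathcal A$ with budget $\kappa$ and bounds $l_c=\lfloor p_c\kappa\rfloor$, $u_c=\lceil q_c\kappa\rceil$
\If{$f(S)\ge\gamma\tau$}
\State \textbf{return} a set $X\supseteq S$ of size $\beta\kappa$ that satisfies \eqref{eq:fair}
\EndIf
\State $\kappa\gets\lceil(1+\alpha)\kappa\rceil$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
Let $\beta\ge1$ be an integer, $\gamma\in[0,1]$ and $\alpha\in(0,1]$. Let $\mathcal A$ be a deterministic $(\gamma,\beta)$-bicriteria algorithm for FSM that makes at most $Q\kappa$ queries, where $Q\ge1$.
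\begin{itemize}
\item[(a)] Under \eqref{eq:supply}, \conv{} returns a set that satisfies \eqref{eq:fair} and has ratio $((1+\alpha)\beta,\gamma)$, in $O(Q|OPT|/\alpha)$ queries.
\item[(b)] If some fair set has size $\beta|OPT|$, then a fair set with ratio $(\beta,\gamma)$ can be found in $O(Q|OPT|^2)$ queries.
\end{itemize}
\end{theorem}

\section{Bicriteria Algorithm for FSM}\label{sec:fsm}
We now supply the algorithm $\mathcal A$. It starts from $S=\emptyset$ and, in each of $\beta$ rounds, adds the entries of one block to $S$.

\begin{definition}
A \emph{block} is a list $(b_1,\dots,b_\kappa)\in U^\kappa$, with repetitions allowed, that has between $l_c$ and $u_c$ entries of each color $c$.
\end{definition}

Every $A\in\M_1$ is contained in a block. To see this, apply the padding rule with $y_c=\max\{|A\cap U_c|,l_c\}$, $z_c=u_c$ and $m=\kappa$. In particular blocks exist, since $\emptyset\in\M_1$.

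Set $L=2\beta$ and $r=1+1/L$. During a round, $S$ is fixed and we maintain a block $B$ in which every position carries a \emph{label} from $[L]$. For $J\subseteq[L]$, let $B_J$ be the set consisting of $S$ and the entries whose labels lie in $J$. Let $B_J^{-t}$ be defined in the same way with position $t$ ignored. Thus $B_\emptyset=S$, and $B_{[L]}$ is $S$ together with the whole block. The potential of \citet{BF} is
\[
\Phi(B)=\sum_{j=1}^L\frac{r^{j-1}}{j}\E_{|J|=j}f(B_J),
\]
where $\E_{|J|=j}$ is the exact average over all $j$-element subsets of $[L]$.

A \emph{move} $(t,x,i)$ overwrites position $t$ with the element $x$ and the label $i$. It is \emph{legal} if the result is a block. Its \emph{score} is
\[
\sum_{j=1}^L\frac{r^{j-1}}{j}\E_{|J|=j}\sigma_J(t,x,i),
\quad\text{where}\quad
\sigma_J(t,x,i)=\mathbf 1_{i\in J}\,\Delta f(B_J,x)-\big(f(B_J)-f(B_J^{-t})\big).
\]
This is the gain from the new entry minus the loss from the old one, each measured separately. \alg{} (Algorithm~\ref{alg:swap}) always makes a legal move of highest score, even when that score is negative.

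\begin{algorithm}[t]
\caption{\alg}\label{alg:swap}
\textbf{Input}: an FSM instance, an integer $\beta\ge1$
\begin{algorithmic}[1]
\State $S\gets\emptyset$, $L\gets2\beta$
\For{$\beta$ rounds}
\State $B\gets$ any block, with any labels
\For{$\kappa L^2$ steps}
\State apply to $B$ a legal move of highest score
\EndFor
\State $S\gets$ the set $B_{[L]}$ of largest value among the $\kappa L^2+1$ blocks visited in this round
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

The analysis tracks the \emph{gap} $D(A)=f^*-f(A)$, which the algorithm does not need to know. The first lemma concerns one move and the second concerns one round. Both are proved in Appendix~\ref{app:fsm}, together with the results that follow them.

\begin{lemma}\label{lem:move}
A legal move of highest score increases $\Phi$ by at least $\big(r^LD(B_{[L]})-D(S)\big)/\kappa$, where $B$ is the block before the move.
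\end{lemma}

\begin{lemma}\label{lem:round}
If a round replaces $S$ by $S'$, then $D(S')\le r^{1-L}D(S)$.
\end{lemma}

\begin{theorem}\label{thm:fsm}
For every integer $\beta\ge1$, \alg{} is a deterministic $(1-e^{1-\beta},\beta)$-bicriteria algorithm for FSM that makes $O(n\kappa\beta^34^\beta)$ queries.
\end{theorem}

Combining the two theorems gives the main result.

\begin{corollary}\label{cor:main}
Let $\varepsilon\in(0,1)$, $\alpha\in(0,1]$ and $\beta=\lfloor\ln\frac1\varepsilon\rfloor+1$. Deterministic algorithms achieve the following.
\begin{itemize}
\item[(a)] For FSM, the ratio $(1-3\varepsilon,\ln\frac1\varepsilon+1)$ in $O(n\kappa/\varepsilon^{3/2})$ queries.
\item[(b)] For FSC under \eqref{eq:supply}, the ratio $((1+\alpha)(\ln\frac1\varepsilon+1),1-3\varepsilon)$ with the fairness guarantee \eqref{eq:fair}, in $O(n|OPT|/(\alpha\varepsilon^{3/2}))$ queries.
\item[(c)] For FSC when some fair set has size $\beta|OPT|$, the ratio $(\ln\frac1\varepsilon+1,1-3\varepsilon)$ with exact fairness, in $O(n|OPT|^2/\varepsilon^{3/2})$ queries.
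\end{itemize}
\end{corollary}

Part (a) gives the guarantee of Theorem~5 of \citet{CXZC}, with the indicator vector of $S$ as the fractional solution. Part (b) gives that of its corollary. For $\varepsilon<1/e$, running with $e\varepsilon$ in place of $\varepsilon$ also removes the additive $1$ and yields the ratio $((1+\alpha)\ln\frac1\varepsilon,1-9\varepsilon)$.

\appendix

\section{Appendix for Section~\ref{sec:conv}}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
(a) Since $OPT$ is fair and nonempty, we have $p_c\le q_c$ and $\sum_cp_c\le1\le\sum_cq_c$. Hence every guess $\kappa$ defines an instance of FSM. If $\kappa\ge|OPT|$, the fairness of $OPT$ gives
\[
|OPT\cap U_c|\le u_c,\qquad
\max\{|OPT\cap U_c|,l_c\}\le\frac{\kappa}{|OPT|}\,|OPT\cap U_c|.
\]
Summing the second inequality over $c$ shows that $OPT\in\M_1$. Then $f^*\ge\tau$ and the loop stops.

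The last guess is therefore either $1$ or at most $\lceil(1+\alpha)(|OPT|-1)\rceil$. In both cases it is at most $(1+\alpha)|OPT|$. The guesses grow by a factor of at least $1+\alpha$, so their sum is $O(|OPT|/\alpha)$, which gives the query bound.

It remains to construct $X$. For the last guess, put
\[
y_c=\max\big\{|S\cap U_c|,\min\{|U_c|,\beta l_c\}\big\},\qquad z_c=\min\{|U_c|,\beta u_c\}.
\]
From $S\in\M_\beta$ we get $y\le z$ and $\sum_cy_c\le\beta\kappa$. From \eqref{eq:supply} and $\kappa\le(1+\alpha)|OPT|$ we get $\sum_cz_c\ge\beta\kappa$. By the padding rule, $S$ extends to a set $X$ of size $\beta\kappa$ with $y_c\le|X\cap U_c|\le z_c$. This implies \eqref{eq:fair}, and $f(X)\ge f(S)\ge\gamma\tau$.

(b) Call $m$ \emph{attainable} if some fair set has size $m$. By the padding rule, this can be checked from the numbers $p_c,q_c,|U_c|$. Try in increasing order every $\kappa\ge1$ for which both $\kappa$ and $\beta\kappa$ are attainable. Run $\mathcal A$ with $l_c=\lceil p_c\kappa\rceil$ and $u_c=\lfloor q_c\kappa\rfloor$, and stop when $f(S)\ge\gamma\tau$. This happens at the latest when $\kappa=|OPT|$, since then $OPT\in\M_1$. The query bound follows.

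For the last guess, put $m=\beta\kappa$ and
\[
y_c=\max\{|S\cap U_c|,\lceil p_cm\rceil\},\qquad z_c=\min\{|U_c|,\lfloor q_cm\rfloor\}.
\]
Since $\lceil p_cm\rceil\le\beta l_c$ and $\beta u_c\le\lfloor q_cm\rfloor$, membership of $S$ in $\M_\beta$ gives $\sum_cy_c\le m$ and $|S\cap U_c|\le z_c$. Attainability of $m$ gives $\lceil p_cm\rceil\le z_c$ and $\sum_cz_c\ge m$. The padding rule now extends $S$ to a fair set of size $m\le\beta|OPT|$.
\end{proof}

\section{Appendix for Section~\ref{sec:fsm}}\label{app:fsm}

\subsection{Proof of Lemma~\ref{lem:move}}
\begin{proof}
The move $(t,x,i)$ replaces the value $f(B_J)$ by $f(B_J^{-t})+\mathbf 1_{i\in J}\,\Delta f(B_J^{-t},x)$. By \eqref{eq:sub}, this is at least $f(B_J)+\sigma_J(t,x,i)$. So every move increases $\Phi$ by at least its score, and it suffices to find legal moves whose average score is large enough.

Take a block $O=(o_1,\dots,o_\kappa)$ that contains a set of value $f^*$. Order it so that $o_t$ and $b_t$ have the same color for as many $t$ as possible. If their colors differ at $t$, then $B$ has more entries than $O$ of the color of $b_t$, and fewer entries than $O$ of the color of $o_t$. Replacing $b_t$ by $o_t$ then moves both counts toward those of $O$. Hence all $\kappa L$ moves $(t,o_t,i)$ are legal.

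Fix $J$ with $|J|=j$. We have
\[
\sum_t\Delta f(B_J,o_t)\ge D(B_J),\qquad
\sum_t\big(f(B_J)-f(B_J^{-t})\big)\le\sum_{i\in J}\big(D(B_{J\setminus\{i\}})-D(B_J)\big).
\]
The first bound follows from \eqref{eq:sub}. In the second, positions with labels outside $J$ contribute nothing. For $i\in J$, pass from $B_J$ to $B_{J\setminus\{i\}}$ by deleting the positions labeled $i$ one at a time. Deleting position $t$ costs $\Delta f(A,b_t)$ for some $A\subseteq B_J^{-t}$, and this is at least $\Delta f(B_J^{-t},b_t)=f(B_J)-f(B_J^{-t})$. Summing over these positions and over $i\in J$ proves the second bound.

A fraction $j/L$ of the labels lie in $J$, so the two bounds give
\[
\frac1L\sum_{i\in[L]}\sum_t\sigma_J(t,o_t,i)
\ \ge\ \frac jLD(B_J)-\sum_{i\in J}\big(D(B_{J\setminus\{i\}})-D(B_J)\big)
\ =\ \sum_{i\in J}\big(rD(B_J)-D(B_{J\setminus\{i\}})\big).
\]
Let $d_j=\E_{|J|=j}D(B_J)$. Removing a uniform element from a uniform $j$-set leaves a uniform $(j-1)$-set, so the right side averages to $j(rd_j-d_{j-1})$. Now multiply by $r^{j-1}/j$ and sum over $j$. The left side becomes $\kappa$ times the average score of our moves, and the right side becomes
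\[
\sum_{j=1}^L\big(r^jd_j-r^{j-1}d_{j-1}\big)=r^LD(B_{[L]})-D(S).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
If $D(S)\le0$, then $D(S')\le D(S)\le r^{1-L}D(S)$. So let $D(S)>0$, and suppose that every visited block has $D(B_{[L]})>r^{1-L}D(S)$. By Lemma~\ref{lem:move}, each of the $\kappa L^2$ moves increases $\Phi$ by more than $(r-1)D(S)/\kappa=D(S)/(\kappa L)$. The total increase exceeds $L\,D(S)$.

On the other hand, every visited block has $f(S)\le f(B_J)\le f(B_{[L]})<f^*$ for all $J$. Each of the $L$ averages in $\Phi$ thus stays in an interval of length $D(S)$. Its weight is at most $1$, because $r^{j-1}\le\prod_{i=1}^{j-1}(1+\frac1i)=j$. The total increase is therefore at most $L\,D(S)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fsm}}
\begin{proof}
Let $m_c$ count the entries of color $c$ in the $\beta$ chosen blocks. Then $\max\{|S\cap U_c|,\beta l_c\}\le m_c\le\beta u_c$ and $\sum_cm_c=\beta\kappa$, so $S\in\M_\beta$.

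By Lemma~\ref{lem:round} and the inequalities $D(\emptyset)\le f^*$ and $\ln r\ge\frac1{L+1}$,
\[
D(S)\le r^{-\beta(L-1)}f^*\le\exp\Big(-\beta\,\frac{2\beta-1}{2\beta+1}\Big)f^*\le e^{1-\beta}f^*.
\]

The algorithm visits $\beta(\kappa L^2+1)$ blocks. At each of them, it needs the value of $f$ only on sets that differ from some $B_J$ in at most one element. There are at most $2^L(n+1)$ such sets, so the total is $O(n\kappa\beta^34^\beta)$ queries.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
Let $b=\ln\frac1\varepsilon+1$, so that $b-1<\beta\le b$. Then $e^{1-\beta}<e\varepsilon<3\varepsilon$, and $\beta^34^\beta=O(\varepsilon^{-3/2})$ because $\ln4<\frac32$. Multiplying the inequalities that define $\M_\beta$ by $b/\beta\ge1$ shows that $\M_\beta\subseteq\M_b$. Part (a) now follows from Theorem~\ref{thm:fsm}. Parts (b) and (c) follow from Theorem~\ref{thm:conv} with $\gamma=1-e^{1-\beta}$ and $Q=O(n/\varepsilon^{3/2})$.
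\end{proof}

\section{Limitations}\label{app:lim}
Our query bound is polynomial in $1/\varepsilon$, whereas that of \citet{CCC} is logarithmic. Their algorithm is the cheaper choice when the extra factor $1/\ln2$ in size is acceptable.

Our result on exact fairness costs more queries and has its own hypothesis, which holds for example if $|U_c|\ge\beta q_c|OPT|$ for all $c$. Some such hypothesis is needed. For fixed $\beta\ge3$ and under \eqref{eq:supply} alone, no polynomial-time algorithm can guarantee value $(1-e^{1-\beta})\tau$ together with exact fairness, or even together with \eqref{eq:fair} without its minimum, unless $\mathrm P=\mathrm{NP}$. The proofs above do not use this fact.

To see it, recall that for every $\delta>0$ it is NP-hard to distinguish set systems in which some $k$ sets cover all $\tau$ points from those in which any $k$ sets cover at most $(1-1/e+\delta)\tau$ points \citep{Feige}. Let $f$ be the coverage function. Let $U_2$ consist of the given sets and $4\beta k$ dummy elements, and let $U_1$ consist of $k$ further dummy elements. Take $p_1=\frac12$, $p_2=0$ and $q_1=q_2=1$. In the first case $|OPT|\le2k$, so \eqref{eq:supply} holds. Any $X$ with $|X\cap U_1|\ge\beta\lfloor|X|/(2\beta)\rfloor$ has $|X\cap U_2|<k+2\beta$, so some $k$ sets cover at least $\frac{k}{k+2\beta}f(X)$ points. For large $k$, finding such an $X$ with $f(X)\ge(1-e^{-2})\tau$ would rule out the second case, and bounded $k$ can be handled by enumeration.

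\end{document}
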